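# Best Predictor, Wrong Graph: A Loss-Optimal Softmax Backbone Can Reverse Every Strong Causal Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Event logs with large vocabularies are now mined for causal structure by querying a frozen next-token predictor. Does lower loss give a better graph, and does a well-trained predictor at least avoid inventing edges? We show that both answers can be no, even with unlimited data and exact optimization.

For every sufficiently large width $h=2^j-1$, we construct a first-order Markov chain on $K=2(h+1)^2$ event types. Its strong edges form any prescribed permutation of half of the types. Its unique loss-minimizing softmax predictor of width $h$ has, as its strong edges, any second permutation that shares no edge with the first. In particular, every strong edge can be reversed. A strong edge fires with probability up to order $1/(\sqrt h\ln h)$, while every other transition has probability between $1/(2K)$ and $2/K$. The encoder is arbitrary and the logits are unbounded. A predictor of the same width with strictly higher loss reports the correct graph.

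The edge strength is optimal up to the logarithm. With an unrestricted encoder, no local minimum exhibits this exchange of graphs at firing probabilities above $3/\sqrt h+2/K$.

## 1 Introduction

A vehicle log or a patient record is a sequence over thousands of event types, and an operator wants to know which types trigger which. In SEQ2CAUSE, Math [1] answers this question with a pretrained autoregressive (AR) model. The model supplies conditional probabilities, and a conditional mutual information (CMI) test turns them into edges.

Two findings support the method. The first is a *prediction–causality duality*: a bound on the CMI error that decreases with the model's excess cross-entropy $\epsilon$. The second is an empirical *conservative failure mode*: as $\epsilon$ grows, recall falls while precision stays high.

These findings suggest two stronger statements. One is that the best predictor in a model class yields the best graph. The other is that the strong edges of a fully trained predictor are real. Both would matter because backbones are much narrower than their vocabularies, so training need not drive $\epsilon$ to zero. One example refutes both (Tab. 1).

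**Table 1: One process, three predictors.** The same CMI test and threshold are applied in every row.

| Predictor | Excess cross-entropy | Reported edges | Precision and recall on strong edges |
|---|---|---|---|
| True process | $0$ | $u\to\pi(u)$ | 1 |
| Best backbone of width $h$ | $\epsilon^*$ | $u\to\sigma(u)$ | 0 |
| A worse backbone of width $h$ | in $(\epsilon^*,\,C\ln h/\sqrt h\,]$ | $u\to\pi(u)$ | 1 |

Our contributions are:

- **A prescribed false graph at the global optimum.** For large $h=2^j-1$ and $K=2(h+1)^2$, we solve the non-convex training problem exactly on an explicit chain (Thm. 1). The true permutation $\pi$ and the reported permutation $\sigma$ can be any two that share no edge.
- **A duality in the opposite direction.** On this chain, the probability that a backbone ranks the true effect above the false one is bounded by a quantity that vanishes as its loss approaches the optimum (Thm. 1(ii)).
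- **A nearly matching limit.** With an unrestricted encoder, every local minimum has mean $\ell_2$ error at most $2s/\sqrt h$, where $s$ is the root mean square of its centered logits (Thm. 2). Hence the edges in our example cannot be strengthened by more than a factor $O(\ln h)$.

## 2 Related Work

**Causal discovery from predictors.** SEQ2CAUSE [1] and its predecessor TRACE [2] state soundness when every edge exceeds a margin determined by the model error. Wang et al. [3] also extract causal structure from trained Transformers. We assume no such margin, so our example does not contradict those soundness statements. It limits what training alone can add to them.

**The softmax bottleneck.** A narrow softmax cannot represent every conditional law [4]. Ganea et al. [5] describe the best fit for fixed output embeddings, and Godey et al. [6] bound the loss gap by singular values. Recent work studies the width needed to represent top tokens or sparse distributions [7, 8]. Work on superposition describes dropped features and interference between features [9, 10].

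The closest result is due to Chang and McCallum [11], who show that the geometry of the output embeddings can force an unwanted word to rank highly. Here the embeddings are optimized as well, the optimum is global and unique, and the whole false graph is chosen in advance. We know of no earlier result of this kind.

**Techniques.** We start from the desired model and move the data in a direction normal to the model class. For squared loss, the Eckart–Young theorem says how far one can move without changing the optimum. For likelihood, the corresponding set is a logarithmic Voronoi cell [12]. Our main work is to show that a particular cell is large.

Our embeddings are dual BCH codewords [13]. Lem. 1 is a sensitivity bound in the spirit of [14]. Thm. 2 adapts the principle that second-order stationarity of a factorization bounds the gradient [15].

## 3 Notations and Background

**Notations.** Let $\mathcal X$ be an alphabet of $K$ event types. We write $\operatorname{avg}$ for a uniform average, $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the inner product of vectors or matrices. The letter $C$ denotes an absolute constant that may change from line to line.

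**Data-generating process.** A sequence $X_0,\dots,X_L$ has law $P$, with $L\ge1$. Let $H=X_{<t}$ for $t$ uniform in $\{1,\dots,L\}$, and let $U$ be the last event of $H$. Our Markov chains have doubly stochastic transition matrices and start from the uniform law, so $U$ is uniform. We write $P(u,v)=P(v\mid u)$.

**Definition 1 (Backbone).** A backbone of width $h$ is a predictor
$$Q(v\mid H)\propto\exp\big(\langle z(H),w_v\rangle+b_v\big),$$
where $w_v\in\mathbb R^h$, $b_v\in\mathbb R$, and the encoder $z$ is any function from histories to $\mathbb R^h$. Its excess cross-entropy is
$$\epsilon(Q)=\mathbb E\,D_{\rm KL}\big(P(\cdot\mid H)\,\|\,Q(\cdot\mid H)\big).$$

This covers Transformers, RNNs and state-space models of any depth with a linear softmax head.

## 4 Problem Formulation

Split $\mathcal X$ into *routine* types $\mathcal R$ and *fault* types $\mathcal F$, each of size $n=K/2$. For a permutation $\pi$ of $\mathcal F$, let $T_\pi$ be the $K\times K$ matrix with ones at $(u,\pi(u))$ for $u\in\mathcal F$, and zeros elsewhere.

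**Definition 2 (Trigger Chain).** A doubly stochastic matrix $P$ is a $(p,\pi)$-*trigger chain* if every entry of $K(P-pT_\pi)$ lies in $[1/2,2]$. Its *strong edges* are $u\to\pi(u)$ for $u\in\mathcal F$.

For an adjacent pair of types $(u,v)$, the test of [1] thresholds
$$I(u,v)=I\big(\mathbf 1[X_{t+1}=v];\,\mathbf 1[X_t=u]\ \big|\ X_{<t}\big),\qquad t\ge1,$$
computed under the model. We use its exact value, which is the limit of infinitely many particles. Trigger chains are easy instances for this test.

**Proposition 1 (Separation).** In a $(p,\pi)$-trigger chain with $200/K\le p\le1/8$, we have $I(u,v)\ge p/(16K)$ on strong edges and $I(u,v)\le9/K^2$ on all other pairs.

## 5 The Graph of the Optimal Backbone

### 5.1 Inversion

**Theorem 1 (Graph Inversion).** There are absolute constants $c,C,h_0>0$ with the following property. Let $h=2^j-1\ge h_0$, let $K=2(h+1)^2$, and let
$$\frac{200}{K}\le p\le\frac{c}{\sqrt h\,\ln h}.$$
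Let $\pi,\sigma$ be permutations of $\mathcal F$ with $\pi(u)\ne\sigma(u)$ for all $u$. Then there is a $(p,\pi)$-trigger chain $P$ such that:

1. **(i)** Among backbones of width $h$, the loss has a unique minimizing predictor $M_\sigma$, and $M_\sigma$ is a $(p,\sigma)$-trigger chain.
2. **(ii)** With $\epsilon^*=\epsilon(M_\sigma)$, every backbone $Q$ of width $h$ satisfies
$$\Pr\big[\,Q(\pi(U)\mid H)\ge Q(\sigma(U)\mid H)\ \big|\ U\in\mathcal F\,\big]\le C\,\frac{\epsilon(Q)-\epsilon^*}{p}.$$
3. **(iii)** Some backbone $M_\pi$ of width $h$ is a $(p,\pi)$-trigger chain and satisfies $\epsilon^*<\epsilon(M_\pi)\le C\ln h/\sqrt h$.

*(Proof Sketch)* Weak dependencies among routine types occupy all $h$ dimensions. Weak dependencies between routine and fault types then fix the fault embeddings. We arrange them so that the state after $u$ aligns with the output embedding of $\sigma(u)$. Finally we move probability from $\sigma(u)$ to $\pi(u)$ by a perturbation orthogonal to every first-order change of the model.

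The difficulty is global optimality, because cross-entropy penalizes large negative logit errors only linearly. We show that, after a few rows and columns are discarded, every competitor is a first-order change plus a matrix of small nuclear norm. Appendix B gives the full proof.

**Corollary 1 (No Conservative Failure Mode).** In the setting of Thm. 1, fix a threshold strictly between $9/K^2$ and $p/(16K)$. Applied to $P$ or to $M_\pi$, the CMI test accepts exactly the pairs $(u,\pi(u))$. Applied to the optimal backbone, it accepts exactly the pairs $(u,\sigma(u))$.

This follows from Prop. 1. If all cycles of $\pi$ have length at least three, taking $\sigma=\pi^{-1}$ reverses every strong edge. At the largest allowed $p$, each false effect is predicted at order $h^{3/2}/\ln h$ times its base rate.

### 5.2 How Strong an Inverted Edge Can Be

Let $V$ have the marginal law of the next event and be independent of $H$. Define the logit scale $s$ of a backbone by
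$$s^2=\mathbb E\,\big\langle z(H)-\mathbb Ez(H),\ w_V-\mathbb Ew_V\big\rangle^2 .$$
Unlike $\epsilon$, this quantity does not involve the unknown entropy of the process.

**Theorem 2 (Error at a Local Minimum).** Let $P$ be any process. Let $Q$ be a local minimum of the loss over backbones of width $h$, with every $z(H)$, $w_v$ and $b_v$ a free parameter. Then
$$\mathbb E\,\big|P(\cdot\mid H)-Q(\cdot\mid H)\big|\le \frac{2s}{\sqrt h}.$$

*(Proof Sketch)* Add Gaussian noise to the output embeddings, and move each state along the noise vectors weighted by its prediction error. If the error is too large, the loss has negative curvature in some such direction.

**Corollary 2 (Near-Optimality of Thm. 1).** For any $h$ and any even $K$, let $P$ be a $(p,\pi)$-trigger chain. Suppose a local minimum as in Thm. 2 is a $(p,\sigma)$-trigger chain, with $\pi(u)\ne\sigma(u)$ for all $u$. Then $p\le3/\sqrt h+2/K$.

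## 6 Conclusion

Lowering the loss tightens the error bound of [1], but it can also take precision and recall from one to zero. For trigger chains, the largest firing probability at which this exchange of graphs can occur is $h^{-1/2}$, up to a logarithmic factor, at the widths we construct. A precision guarantee below that scale needs further assumptions on the process or evidence beyond the frozen predictor.

## Appendix A: Limitations

**Scale.** Thm. 1 is a worst-case asymptotic construction. Its constants are not optimized, and our $h_0$ exceeds practical widths. It makes no claim about the datasets of [1].

**Scope.** The reversed object is the type-level graph of strong edges. The chain also has weak dependencies, and the proof needs them. Cor. 1 concerns the CMI test computed from the model. A method that also counts transitions in enough data can recover $\pi$.

**Architecture.** Thm. 1(i) and (ii) hold in every subclass of width-$h$ backbones that contains the bigram model $M_\sigma$. Thm. 2 needs the unrestricted encoder. Neither covers mixtures of softmaxes.

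## Appendix B: Proofs

We use the standard bounds
$$\sum_v(\sqrt{P_v}-\sqrt{Q_v})^2\le D_{\rm KL}(P\|Q)\le\sum_v\frac{(P_v-Q_v)^2}{Q_v}.\tag{1}$$

### B.1 Proof of Prop. 1 (Separation)

Condition on $X_{t-1}=w$, which is uniform, and put $m=P(w,u)$.

Suppose $v=\pi(u)$. For all but one $w$ we have $1/(2K)\le m\le2/K$. For such $w$, both indicators equal one with probability at least $pm$. The product of their marginal probabilities is at most $4m/K\le pm/4$. By (1), their mutual information is at least $pm/4\ge p/(8K)$. Averaging over $w$ gives the first bound.

Suppose $(u,v)$ is not a strong edge. Put $\alpha=P(u,v)\le2/K$ and $\beta=\Pr[X_{t+1}=v\mid X_t\ne u,\ w]$. Then
$$\frac1{2K}\le\beta\le\frac2K+2pP(w,u')\le\frac12,$$
where $u'=\pi^{-1}(v)\ne u$. The term with $u'$ is absent if $v\in\mathcal R$. The mutual information is at most
$$m\,D_{\rm KL}(\mathrm{Bern}\,\alpha\,\|\,\mathrm{Bern}\,\beta)\le m(\alpha\ln4+2\beta)\le \frac{7m}K+4p\,mP(w,u').$$
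One of $m$ and $P(w,u')$ is at most $2/K$, and each has mean $1/K$ over $w$. So their product has mean at most $4/K^2$, and $I(u,v)\le(7+16p)/K^2\le9/K^2$. ∎

### B.2 The Construction for Thm. 1

Put $\Gamma=\sqrt h\ln K$. We take $c\le1$ and $h$ large, so that $p\Gamma\le3c$. No constant $C$ below depends on $c$, which is chosen last.

**Codewords.** Let $q=h+1$, and identify each of $\mathcal R$ and $\mathcal F$ with $\mathbb F_q^2$. Let $\chi(t)=(-1)^{\operatorname{Tr}t}$, and fix distinct $\zeta_0,\zeta_1,\zeta_2\in\mathbb F_q$. Define
$$x^i_v=\big(\chi(\zeta_it^5+v_1t^3+v_2t)\big)_{t\ne0}\in\{\pm1\}^h .$$
These vectors have three properties.

- **(a)** For fixed $i$ and uniform $v$, the coordinates are 4-wise independent uniform signs. Otherwise some set of one to four distinct nonzero $t$ would satisfy $\sum t=\sum t^3=0$. Squaring gives $\sum t^k=0$ for $k=1,\dots,4$, which the Vandermonde determinant excludes.
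- **(b)** If $(i,v)\neq(i',v')$, then $|\langle x^i_v,x^{i'}_{v'}\rangle|\le4\sqrt q+1\le5\sqrt h$. This follows from Weil's bound [16, Thm. 5.38]: for a polynomial $f$ of odd degree, $|\sum_{t\in\mathbb F_q}\chi(f(t))|\le(\deg f-1)\sqrt q$.
- **(c)** The inner product $\langle x^i_v,x^{i'}_{v'}\rangle$ depends only on $i$, $i'$ and $v+v'$.

**The model $M_\sigma$.** For a parameter $\lambda\ge0$, set
$$\xi_u=\begin{cases}x^1_u&u\in\mathcal R\\ \lambda x^0_{\sigma(u)}&u\in\mathcal F\end{cases}\qquad
\omega_v=\begin{cases}x^2_v&v\in\mathcal R\\ \lambda x^0_v&v\in\mathcal F\end{cases}$$
and let $S(u,v)=\kappa\langle\xi_u,\omega_v\rangle$ with $\kappa=1/(200\sqrt h)$.

Restrict $\lambda$ so that $S(u,\sigma(u))=\kappa\lambda^2h$ lies in $[0,\ln(4pK)]$. For large $h$ this gives
$$\lambda^2h\le200\,\Gamma,\qquad\lambda\le1.\tag{2}$$
By (b), all other entries satisfy $|S|\le1/40$, and those in fault rows satisfy $|S|\le\lambda/40$.

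For $I,J\in\{\mathcal R,\mathcal F\}$, let $m_{IJ}$ be the average of $e^S$ on the block $I\times J$. By (c), every row and column of that block has this same average. Define $\theta\in(0,1)$ by
$$\frac{\theta^2}{(1-\theta)^2}=\frac{m_{\mathcal{RR}}\,m_{\mathcal{FF}}}{m_{\mathcal{RF}}\,m_{\mathcal{FR}}}.$$
Put $\theta_{IJ}=\theta$ if $I=J$ and $\theta_{IJ}=1-\theta$ otherwise. On $I\times J$, let
$$M_\sigma(u,v)=\frac{2\theta_{IJ}}{K\,m_{IJ}}\,e^{S(u,v)} .$$
This matrix is doubly stochastic. The choice of $\theta$ makes $\ln M_\sigma-S$ a function of $u$ plus a function of $v$. Hence $M_\sigma$ is a backbone of width $h$.

Each $m_{IJ}$ lies in $[e^{-1/40},e^{1/40}+8p]\subset[e^{-0.03},e^{0.03}]$. Therefore $2\theta_{IJ}/m_{IJ}\in[e^{-0.09},e^{0.09}]$. As $\lambda$ crosses its range, $KM_\sigma(u,\sigma(u))$ passes continuously from below $2$ to above $2pK$. Fix $\lambda$ so that it equals $pK+1$. Then all entries of $K(M_\sigma-pT_\sigma)$ lie in $[3/4,5/4]$.

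The numbers $\lambda,\theta,m_{IJ}$ do not depend on $\sigma$. Define $M_\pi$ by the same formulas with $\pi$ in place of $\sigma$.

**Moments.** Let $\tilde\xi_u=(1,\xi_u)$ and $\tilde\omega_v=(1,\omega_v)$, and let $\Xi,\Omega$ be the matrices with these rows. By (a), each family has second-moment matrix $I$ on $\mathcal R$, and at most $I$ on $\mathcal X$. Also by (a), for every vector $a$ and matrix $A$,
$$\operatorname{avg}_{\mathcal R}\langle a,\tilde\xi_u\rangle^4\le3|a|^4,\qquad
\operatorname{avg}_{\mathcal R\times\mathcal R}(\tilde\xi_u^\top A\tilde\omega_v)^4\le9\|A\|_F^4.\tag{3}$$
The first bound holds for $\tilde\omega$ too. The second follows by applying the first in each variable, with Minkowski's inequality.

**The true chain $P$.** Let $e_u$ be the standard basis vectors of $\mathbb R^{\mathcal X}$. For $u,v\in\mathcal F$, define
$$r_u=e_u-\frac1n\sum_{u'\in\mathcal R}\langle\xi_u,\xi_{u'}\rangle e_{u'},\qquad
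r'_v=e_v-\frac1n\sum_{v'\in\mathcal R}\langle\omega_v,\omega_{v'}\rangle e_{v'},$$
and set
$$\Delta=\sum_{u\in\mathcal F}r_u\,(r'_{\pi(u)}-r'_{\sigma(u)})^\top,\qquad P=M_\sigma+p\Delta .$$
We have $\Xi^\top r_u=\Omega^\top r'_v=(1,0,\dots,0)$. The matrices with columns $r_u$ and $r'_v$ each have squared operator norm at most $1+\lambda^2$. Since $\pi$ and $\sigma$ are permutations,
$$\Xi^\top\Delta=0,\qquad\Delta\Omega=0,\qquad\|\Delta\|_{\rm op}\le4.\tag{4}$$

Write $\Delta=T_\pi-T_\sigma+B/K$. The matrix $B$ vanishes on $\mathcal F\times\mathcal F$. On the two mixed blocks, (b) gives $|B|\le20\lambda\sqrt h$. On $\mathcal R\times\mathcal R$,
$$B(u',v')=2\,\xi_{u'}^\top Y\omega_{v'},\qquad Y=\operatorname{avg}_{u\in\mathcal F}\,\xi_u(\omega_{\pi(u)}-\omega_{\sigma(u)})^\top .$$
Cauchy–Schwarz gives $\|Y\|_{\rm op}\le2\lambda^2$. So this block has entries at most $4\lambda^2h$ in absolute value, and its rows and columns have mean square at most $16\lambda^4h$. By (2),
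$$\max|B|\le C\Gamma,\qquad\text{and every row and column of $B$ has mean square at most }C\Gamma.\tag{5}$$

For small $c$ we get $p\max|B|\le1/4$. By (4), $\Delta$ has zero row and column sums. Thus $P$ is a $(p,\pi)$-trigger chain.

### B.3 Large Values in a Low-Dimensional Space

Let $\rho(x)=\min(x^2,|x|)$. It is nondecreasing in $|x|$ and satisfies $\rho(x+y)\le4\rho(x)+4\rho(y)$. We split any array as $f=f_{\rm sm}+f_{\rm lg}$, where $f_{\rm sm}$ keeps the entries with $|f|\le1$. Then
$$\operatorname{avg}\rho(f)=\operatorname{avg}f_{\rm sm}^2+\operatorname{avg}|f_{\rm lg}|.$$

**Lemma 1 (Trimming).** Let $\mathcal V$ be an $r$-dimensional space of real functions on a finite set, and let $\tau>0$ and $\beta\ge1$. Call a point $x$ *exposed* if some $f\in\mathcal V$ has $\operatorname{avg}\rho(f)\le\tau$ and $|f(x)|\ge\beta$. The exposed points have density at most $16r\tau/\beta$.

*Proof.* Suppose their density is $\eta>0$. For each exposed $x$, rescale a witness to obtain $f_x$ with $f_x(x)=\beta$ and $\operatorname{avg}\rho(f_x)\le\tau$.

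Draw exposed points $x_1,\dots,x_{2r}$ independently and uniformly. The matrix $(f_{x_i}(x_k))_{i,k}=\beta I+O$ has rank at most $r$. Here $O$ has zero diagonal and $\mathbb E\rho(O_{ik})\le\tau/\eta$.

Let $\Pi$ be the orthogonal projector onto the kernel of $\beta I+O$. Then $\operatorname{tr}\Pi\ge r$, $|\Pi_{ik}|\le1$ and $\|\Pi\|_F\le\sqrt{2r}$. From $\operatorname{tr}((\beta I+O)\Pi)=0$ we get
$$\beta r\le\sum_{i,k}|(O_{\rm lg})_{ik}|+\sqrt{2r}\,\|O_{\rm sm}\|_F .$$
Taking expectations gives $\beta\le4y+\sqrt{8y}$, where $y=r\tau/\eta$. Since $\beta\ge1$, this forces $y>\beta/16$. ∎

### B.4 The Structure of a Competing Backbone

**Lemma 2 (Structure).** Let $Q$ be a backbone of width $h$ whose state depends only on the last event. Put $D=\ln(Q/M_\sigma)$ entrywise and $d=\operatorname{avg}\rho(D)$. There is a matrix
$$G(u,v)=\langle y_u,\tilde\omega_v\rangle+\langle\tilde\xi_u,y'_v\rangle,\qquad\operatorname{avg}|y_u|^2+\operatorname{avg}|y'_v|^2\le Cd,$$
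and there are sets of rows and of columns, each of density at most $C\sqrt h\,d$, with the following property. The matrix $W$ obtained from $D-G$ by zeroing these rows and columns satisfies
$$\nu(W)\le C\sqrt h\,d,$$
where $\nu$ denotes the nuclear norm divided by $K$.

*Proof.* Put $\tau=h^{-1/2}$. If $d\ge\tau/48$, take $G=0$ and discard every row. Assume from now on that $d<\tau/48$.

**Step 1: Choose reference rows and columns.** Call a row or column of $D$ *heavy* if its average of $\rho$ exceeds $\tau$, and *light* otherwise. The heavy rows have density at most $\sqrt h\,d<1/48$, as do the heavy columns.

The rank of $D$ is at most $2h+2$. Apply Lem. 1 to its column span with $\beta=768(2h+2)\tau$. The exposed rows have density at most $1/48$, and outside them every light column is bounded by $\beta$.

Let $\mathcal R_1$ consist of the routine rows that are light and not exposed. It omits at most $1/12$ of $\mathcal R$. Define the column set $\mathcal R_2$ symmetrically. By (3) and Cauchy–Schwarz,
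$$\Sigma_1:=\frac1n\sum_{u\in\mathcal R_1}\tilde\xi_u\tilde\xi_u^\top\succeq\Big(1-\sqrt{3/12}\Big)I=\frac12I .$$
Let $L_1$ be the $(h+1)\times K$ matrix whose column $u$ is $\Sigma_1^{-1}\tilde\xi_u/n$ for $u\in\mathcal R_1$, and zero otherwise. Then $L_1\Xi=I$. Define $L_2$ symmetrically, so that $L_2\Omega=I$.

**Step 2: Bound the regression coefficients.** Let $g$ be a function on $\mathcal R$ with $|g|\le\beta$ and $d_g:=\operatorname{avg}\rho(g)\le4\tau$. Fix a unit vector $a$. Apply Cauchy–Schwarz to $g_{\rm sm}$, and Hölder's inequality with (3) to $g_{\rm lg}$:
$$\operatorname{avg}_{\mathcal R}\,g(u)\langle a,\tilde\xi_u\rangle\le\sqrt{d_g}+3^{1/4}\big(\beta^{1/3}d_g\big)^{3/4}\le C\sqrt{d_g}.$$
The last step uses $\beta d_g\le C$. The second bound in (3) gives the same estimate on $\mathcal R\times\mathcal R$, with a matrix of unit Frobenius norm in place of $a$.

Let $a_u$ be row $u$ of $DL_2^\top$, let $a'_v$ be column $v$ of $L_1D$, and let $A=L_1DL_2^\top$. Apply the estimate to the light rows and columns restricted to the reference sets, and to $D$ restricted to $\mathcal R_1\times\mathcal R_2$. This gives
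$$\frac1K\sum_{u\text{ light}}|a_u|^2+\frac1K\sum_{v\text{ light}}|a'_v|^2+\|A\|_F^2\le Cd.\tag{6}$$
The second-moment bounds also give $\operatorname{avg}|A^\top\tilde\xi_u|^2\le Cd$ and $\operatorname{avg}|A\tilde\omega_v|^2\le Cd$.

Set $y_u=a_u-A^\top\tilde\xi_u$ and $y'_v=a'_v$ on light indices, and set both to zero on heavy ones. They satisfy the stated bound, and hence $\operatorname{avg}G^2\le Cd$. Put $\Pi_1=I-\Xi L_1$ and $\Pi_2=I-\Omega L_2$. On light rows and columns,
$$D-G=\Pi_1D\Pi_2^\top .$$

**Step 3: Use the width constraint.** The matrix $Z(u,v)=\langle z(u),w_v\rangle$ has rank at most $h$. It equals $S+D$ plus a function of $u$ plus a function of $v$.

Let $L_i^\circ$ be $L_i$ without its first row. Both $L_i^\circ$ and $\Pi_i$ annihilate constants, and $\Pi_1\Xi=\Pi_2\Omega=0$. Therefore
$$\begin{pmatrix}L_1^\circ\\ \Pi_1\end{pmatrix}Z\begin{pmatrix}L_2^\circ\\ \Pi_2\end{pmatrix}^{\!\top}
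=\begin{pmatrix}\kappa I+A^\circ&L_1^\circ D\Pi_2^\top\\ \Pi_1DL_2^{\circ\top}&\Pi_1D\Pi_2^\top\end{pmatrix}$$
has rank at most $h$. Here $A^\circ$ is the lower right $h\times h$ block of $A$.

Let $r$ count the singular values of $\kappa I+A^\circ$ below $\kappa/2$. Each corresponding unit right singular vector $x$ has $|A^\circ x|\ge\kappa/2$. Thus $r\le4\|A\|_F^2/\kappa^2\le Chd$.

Pass to singular bases in the upper left block and delete these $r$ rows and columns. The remaining pivot has size $h-r$, and its inverse has norm at most $2/\kappa$. Its Schur complement has rank at most $r$.

The columns of the upper right block are $a'_v-A\tilde\omega_v$, and the rows of the lower left block are $a_u-A^\top\tilde\xi_u$, each without its first coordinate. By (6), both blocks have squared Frobenius norm at most $CKd$ on light indices.

Let $W_0$ be $D-G$ with the heavy rows and columns zeroed. The Schur complement formula now gives
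$$W_0=J+N,\qquad\operatorname{rank}J\le Chd,\qquad\nu(N)\le Cd/\kappa\le C\sqrt h\,d .$$

**Step 4: Trim the low-rank part.** At most $\nu(N)/\tau\le Chd$ singular values of $N$ exceed $K\tau$. Move those components into $J$. The bounds above persist, and now $\operatorname{avg}N^2\le\tau\nu(N)\le Cd$. Since $\operatorname{avg}\rho(W_0)\le Cd$, we obtain $\operatorname{avg}\rho(J)\le Cd$.

Discard the rows in which $\rho(J)$ has average above $\tau$. Also discard the columns that are exposed when Lem. 1 is applied to the row span of $J$ with $\beta=1$. Both sets have density at most $C\sqrt h\,d$.

Let $J'$ be $J$ with all discarded rows and columns zeroed. Its entries are at most $1$ in absolute value, so $\operatorname{avg}J'^2\le Cd$. Hence
$$\nu(J')\le\sqrt{\operatorname{rank}J'\cdot\operatorname{avg}J'^2}\le C\sqrt h\,d .$$
Zeroing rows and columns does not increase $\nu(N)$, so the lemma follows. ∎

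### B.5 Proof of Thm. 1 (Graph Inversion)

**Reduction to the last event.** Given any backbone $Q$, let $\bar Q$ use the state $\bar z(u)=\mathbb E[z(H)\mid U=u]$ and the same $w,b$. Conditionally on $U$, the mean of $\ln(\bar Q(v\mid U)/Q(v\mid H))$ does not depend on $v$. We may therefore average it against $P(\cdot\mid U)$ or against $\bar Q(\cdot\mid U)$, with the same result:
$$\epsilon(Q)-\epsilon(\bar Q)=\mathbb E\,D_{\rm KL}\big(\bar Q(\cdot\mid U)\,\|\,Q(\cdot\mid H)\big).\tag{7}$$
Apply Lem. 2 to $\bar Q$, obtaining $D,d,G,W$. For any permutation $\varphi$ of $\mathcal F$, Cauchy–Schwarz and (2) give
$$\frac1K\sum_{u\in\mathcal F}G(u,\varphi(u))^2\le C(1+\lambda^2h)\,d\le C\Gamma d.\tag{8}$$

**The loss difference.** Let $\psi(x)=e^x-1-x$, which satisfies $\psi\ge\rho/3$. The rows of $\bar Q$ and $M_\sigma$ sum to one, so $-\langle M_\sigma,D\rangle=\langle M_\sigma,\psi(D)\rangle$. Using the entrywise bound $M_\sigma\ge pT_\sigma+1/(2K)$,
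$$\epsilon(\bar Q)-\epsilon(M_\sigma)=-\frac1K\langle P,D\rangle\ge\frac d6+\frac pK\Big(\langle T_\sigma,\psi(D)\rangle-\langle\Delta,D\rangle\Big).\tag{9}$$

By (4), $\langle\Delta,G\rangle=0$. Let $\mathcal B$ be the set of pairs that lie in a discarded row or column. We split $\frac1K\langle\Delta,D\rangle=\frac1K\langle\Delta,D-G\rangle$ into three parts.

*Outside $\mathcal B$.* The contribution is $\frac1K\langle\Delta,W\rangle\le4\nu(W)\le C\Gamma d$.

*The matrix $B/K$ on $\mathcal B$.* By (5), $\operatorname{avg}(\mathbf 1_{\mathcal B}B^2)\le C\Gamma\sqrt h\,d$. Also $\operatorname{avg}\rho(D-G)\le Cd$. Splitting $D-G$ into small and large entries gives
$$\operatorname{avg}\big(\mathbf 1_{\mathcal B}B\,(D-G)\big)\le\sqrt{C\Gamma\sqrt h\,d}\,\sqrt{Cd}+C\Gamma d\le C\Gamma d .$$

*The matrix $T_\pi-T_\sigma$ on $\mathcal B$.* It has at most $CK\sqrt h\,d$ nonzero entries there. On entries of $T_\pi$ use $D\le\ln(2K)$. On entries of $T_\sigma$ use $-D\le1+\psi(D)$. On both use $|G|\le1+G^2$ and (8). The contribution is at most $C\Gamma d+\frac1K\langle T_\sigma,\psi(D)\rangle$.

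Substituting into (9), the terms in $\psi$ cancel. For small enough $c$,
$$\epsilon(\bar Q)-\epsilon(M_\sigma)\ge\frac d6-Cp\Gamma d\ge\frac d{12}.\tag{10}$$

**Part (i).** By (7) and (10), $\epsilon(Q)\ge\epsilon(M_\sigma)$. Equality forces $d=0$ and $Q=\bar Q$ almost surely. Every history has positive probability, so $Q=M_\sigma$ on every history.

**Part (ii).** Let $\gamma=\epsilon(Q)-\epsilon^*$. Then $d\le12\gamma$, and the right side of (7) is at most $\gamma$.

Fix $\varphi\in\{\pi,\sigma\}$. If $|D(u,\varphi(u))|>1$, then this pair lies in $\mathcal B$, or has $|G|>1/2$, or has $|W|>1/2$. A signed permutation matrix has operator norm one, so $\sum_u|W(u,\varphi(u))|\le K\nu(W)$. Together with (8), this shows that such $u$ form a fraction at most $C\Gamma d\le C\gamma/p$ of $\mathcal F$.

Every other $u\in\mathcal F$ satisfies
$$\bar Q(\sigma(u)\mid u)\ge\frac pe,\qquad\bar Q(\pi(u)\mid u)\le\frac{2e}K\le\frac p{4e}.$$
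Suppose a history ending in such a $u$ has $Q(\pi(u)\mid H)\ge Q(\sigma(u)\mid H)$. Then $\sqrt Q$ and $\sqrt{\bar Q}$ differ by at least $\frac14\sqrt{p/e}$ at one of these two types. By (1), the divergence in (7) is at least $p/(16e)$ at that history. Markov's inequality and $\Pr[U\in\mathcal F]=1/2$ complete the proof of (ii).

**Part (iii).** The matrix $M_\pi$ is a backbone of width $h$ and a $(p,\pi)$-trigger chain. It differs from $M_\sigma$, so (i) gives $\epsilon(M_\pi)>\epsilon^*$. Moreover,
$$K(P-M_\pi)=pB+\big[K(M_\sigma-pT_\sigma)-K(M_\pi-pT_\pi)\big].$$
The bracket vanishes on routine rows. On fault rows it is at most $C\lambda$ in absolute value, except at $2n$ entries where it is at most $1$. By (1), (2) and (5),
$$\epsilon(M_\pi)\le2\operatorname{avg}\big(K(P-M_\pi)\big)^2\le C\Big(p^2\Gamma+\lambda^2+\frac1K\Big)\le\frac{C\ln h}{\sqrt h}.\qquad∎$$

### B.6 Proof of Thm. 2 (Error at a Local Minimum) and Cor. 2

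**Normalization.** Stationarity in $b$ gives $\mathbb E\,Q(v\mid H)=\Pr[V=v]$. We may translate $z$ and $w$, adjusting $b$. We may also apply an invertible linear map to $z$ and its inverse transpose to $w$. These changes preserve $Q$ and local minimality.

Center $z$ and $w$, and make the covariance of $w_V$ a coordinate projector. Then shrink $z$ in the remaining coordinates. For any $\eta>0$, this yields
$$\mathbb E|w_V|^2\le h,\qquad\mathbb E|z(H)|^2\le s^2+\eta .$$

**Second-order condition.** Put $\delta_H=P(\cdot\mid H)-Q(\cdot\mid H)$. Move $z(H)$ in a direction $a_H$ and $w_v$ in a direction $g_v$. The second derivative of the loss is nonnegative, so
$$2\,\mathbb E\sum_v\delta_H(v)\langle a_H,g_v\rangle\le\mathbb E\operatorname{Var}_{v\sim Q(\cdot\mid H)}\big(\langle a_H,w_v\rangle+\langle z(H),g_v\rangle\big).$$

Take the $g_v$ to be independent standard Gaussian vectors. For $t>0$, put $a_H=t\sum_v\delta_H(v)g_v/|\delta_H|$, with $a_H=0$ if $\delta_H=0$. Averaging over $g$ gives
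$$2th\,\mathbb E|\delta_H|\le2t^2\,\mathbb E|w_V|^2+2\,\mathbb E|z(H)|^2\le2t^2h+2(s^2+\eta).$$
Letting $\eta\to0$ and optimizing over $t$ proves $\mathbb E|\delta_H|\le2s/\sqrt h$. ∎

**Proof of Cor. 2.** The centered logits are obtained from the matrix $\ln(KQ)$ by removing row and column means, which is an orthogonal projection. Hence
$$s^2\le\operatorname{avg}\ln^2(KQ)\le\ln^22+\frac{\ln^2K}{2K}\le1 .$$
We may assume $p>2/K$. Then $|\delta_H|\ge\sqrt2\,(p-2/K)$ whenever $U\in\mathcal F$, an event of probability $1/2$. Thm. 2 gives $p-2/K\le2\sqrt2/\sqrt h\le3/\sqrt h$. ∎
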